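# Sampling Attacks on Meta Reinforcement Learning without the Polyak–Łojasiewicz Condition: A Mountain-Pass Formulation and Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling attack on meta reinforcement learning (meta RL) multiplies the learner's rewards by a scalar. Li, Lei and Zhu cast the choice of this scalar as a nonconvex-nonconcave minimax problem. They find an $\epsilon$-first-order stationary point in $O(\epsilon^{-2})$ attack updates, provided the learner's objective satisfies a Polyak–Łojasiewicz (PL) or restricted secant condition. With bounded rewards, these conditions force the objective to be independent of the policy. We remove them. For every smooth objective that is bounded above, a stationary point can be found with $O(\epsilon^{-4})$ exact gradients or $O(\epsilon^{-6}\log\epsilon^{-1})$ stochastic samples, whatever the dimension of the policy. Repeating the method gives a stationary point whose value is at most the global minimax value plus any prescribed tolerance. When the PL condition does hold, we reduce the number of attack updates to $O(\log\epsilon^{-1})$ and the number of samples to $O(\epsilon^{-2}\log\epsilon^{-1})$, and we prove that the latter order is optimal.

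## 1 Introduction

Model-agnostic meta RL (Finn et al., 2017; Fallah et al., 2021) trains a policy that adapts to a new task through a sampled gradient step. An attacker who rescales the sampled rewards changes that step, and hence changes the policy that training produces. Li, Lei and Zhu (2022), henceforth LLZ, model this interaction as a minimax problem between a scalar attack $\delta$ and a policy parameter $\theta\in\mathbb R^d$. Their main theorems show that two schemes, Intermittent Attack and Persistent Attack, reach an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) in $O(\epsilon^{-2})$ attack updates.

Both theorems need a global condition on the learner's problem: the PL inequality or the stronger restricted secant inequality (RSI). Some such condition may seem unavoidable, because stationary points of general smooth minimax problems require exponentially many queries (Bernasconi et al., 2026). However, the attack model has a feature that the analysis of LLZ does not use: the attack ranges over an interval. We show that this feature alone makes the problem tractable.

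**Contributions** 1) We find an $\epsilon$-FOSP without PL, RSI or any substitute for them (Theorems 1 and 2). To our knowledge, this is the first dimension-free polynomial bound for general smooth minimax problems with a scalar minimizing player. 2) We bound the value of the stationary point by the global minimax value (Corollary 1), a comparison that LLZ leave open. 3) Under the PL condition, we reduce the number of attack updates exponentially and determine the optimal dependence of the sample complexity on $\epsilon$ (Theorems 3 and 4).

| Result | Structural condition | Exact gradients | Stochastic samples |
|---|---|---|---|
| LLZ, Intermittent Attack | PL | $O(\epsilon^{-2}\log\epsilon^{-1})$ | $O(\epsilon^{-6}\log\epsilon^{-1})$ |
| LLZ, Persistent Attack | RSI | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ |
| Yang et al. (2022) | PL | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ |
| Dong et al. (2026) | local inverse-Lipschitz, compact sublevel set | $\tilde O(\epsilon^{-2})$ | – |
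| **Theorems 1, 2** | **none** | $O(\epsilon^{-4})$ | $O(\epsilon^{-6}\log\epsilon^{-1})$ |
| **Theorems 3, 4** | PL | $O(\log^2\epsilon^{-1})$ | $\Theta(\epsilon^{-2}\log\epsilon^{-1})$ |

The earlier analyses also allow a vector-valued minimizing variable. Ours require a scalar one, as in the attack models of LLZ. Theorems 1 and 2 also restart or rewind training, as described in Section 4.

## 2 Related Works

**Minimax Problems with Structure** Nouiehed et al. (2019) obtained a nearly $\epsilon^{-2}$ rate under a one-sided PL condition. Yang et al. (2022) proved $O(\epsilon^{-2})$ with exact gradients and $O(\epsilon^{-4})$ with stochastic ones. These orders are optimal when the minimizing variable is unrestricted, and even averaged smoothness does not permit fewer than order $\epsilon^{-3}$ samples (Pan and Li, 2026; Zhang et al., 2026). Later work on meta Stackelberg games retains the PL condition and the complexity of Intermittent Attack (Li et al., 2024). Other guarantees assume a weak Minty solution (Diakonikolas et al., 2021), a small maximization domain (Ostrovskii et al., 2021), or nondegeneracy near the maximizer's stationary points (Dong et al., 2026).

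**Hardness without Structure** When both players are high-dimensional, finding a stationary point on a hypercube is PPAD-hard (Bernasconi and Castiglioni, 2026) and cannot be done with $\mathrm{poly}(d,1/\epsilon)$ queries (Bernasconi et al., 2026). Even with two scalar players, deterministic algorithms need $\epsilon^{-\Omega(1)}$ queries (Kalavasis et al., 2026). We treat the intermediate case of one scalar player and one player of arbitrary dimension.

**Mountain Passes and Bisection** The geometry we use is that of the mountain-pass and saddle-point theorems (Ambrosetti and Rabinowitz, 1973; Rabinowitz, 1986). The closest algorithmic work is by Barutello and Terracini (2004). They bisect between basins of a gradient flow, advance a nearby pair of points, and bisect again, and they prove asymptotic convergence to a critical point. The same idea is known as edge tracking (Skufca et al., 2006). Algorithms 1 and 2 build on it. Our additions are the treatment of the constrained game, the complexity bounds, the tolerance to noise and the quantitative value guarantee.

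Algorithm 3 uses the backtracking of noisy binary search (Feige et al., 1994; Karp and Kleinberg, 2007), adapted to a nonmonotone derivative that is seen only through the learner. Bisection for univariate stationary points with exact oracles appears in Chewi et al. (2023).

## 3 Preliminaries

Let $J_i(\theta)$ be the expected finite-horizon return of policy $\theta$ in task $i$. Let $\hat\nabla J_i(\theta,\mathcal D)$ be the policy-gradient estimate from a batch $\mathcal D$ of trajectories drawn under $\theta$. Multiplying the rewards in $\mathcal D$ by $\delta\in\Delta=[a,b]$ leads to the problem of LLZ:

$$\min_{\delta\in\Delta}\ \sup_{\theta\in\mathbb R^d} f(\delta,\theta),\qquad f(\delta,\theta)=\mathbb E_i\,\mathbb E_{\mathcal D}\big[J_i\big(\theta+\alpha\delta\hat\nabla J_i(\theta,\mathcal D)\big)\big].\tag{MMP}$$

This is their inner sampling attack. Their combined sampling attack has objective $\delta f(\delta,\theta)$. Our results use only the assumptions below, so they cover both.

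Write $z=(\delta,\theta)$, $D=b-a$ and $\Phi(\delta)=\sup_\theta f(\delta,\theta)$. Let $\theta_0$ be the initial policy, and let $\Pi_S$ denote Euclidean projection onto $S$.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $\ell$-Lipschitz on $\Delta\times\mathbb R^d$.

**Assumption 2 (Upper bound).** $B:=\sup f-\min_{\delta\in\Delta}f(\delta,\theta_0)$ is finite.

**Assumption 3 (Stochastic gradients).** Conditionally on the past, a fresh batch of $M$ samples at $z$ gives an unbiased estimate of $\nabla f(z)$ with mean squared error at most $\sigma^2/M$.

Assumptions 1 and 3 are regularity assumptions of LLZ. Assumption 2 holds whenever rewards are bounded. Throughout, $0<\epsilon\le\ell D$. Any known upper bound may be used in place of $B$, and no hidden constant depends on $d$.

**Definition 1 ($\epsilon$-FOSP, as in LLZ).** A point $\hat z=(\hat\delta,\hat\theta)$ is an $\epsilon$-FOSP if $\|\nabla_\theta f(\hat z)\|\le\epsilon$ and $\partial_\delta f(\hat z)(\delta-\hat\delta)\ge-\epsilon$ for every $\delta\in\Delta$ with $|\delta-\hat\delta|\le1$.

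Our algorithms achieve the stronger property

$$\|\nabla_\theta f(\hat z)\|\le\epsilon,\qquad \partial_\delta f(\hat z)(\delta-\hat\delta)\ge-\epsilon|\delta-\hat\delta|\quad\text{for all }\delta\in\Delta.\tag{S}$$

## 4 Sampling Attack Models

**The PL Condition** The weaker of the two structural conditions in LLZ is the following. For smooth functions, RSI implies it (Karimi et al., 2016, Theorem 2).

**Assumption 4 (Minimax PL).** Each $f(\delta,\cdot)$ attains its maximum, and for some $\mu\in(0,\ell]$,
$$\tfrac12\|\nabla_\theta f(\delta,\theta)\|^2\ge\mu\big(\Phi(\delta)-f(\delta,\theta)\big)\quad\text{for all }\delta,\theta.$$
We write $\kappa=\ell/\mu$.

**Proposition 1.** *Assumptions 1 and 4 imply Assumption 2. They also imply that $f(\delta,\cdot)$ is constant whenever it is bounded below.*

Thus Assumptions 1–3 are weaker than the hypotheses of either theorem of LLZ. Moreover, bounded rewards make $f$ bounded. In that case the global PL condition holds only if the policy has no effect on the objective.

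**Capabilities of the Attacker** As solvers of (MMP), all our schemes use only gradients of $f$. As attacks, they need different levels of access.

1. *Online.* The attacker chooses $\delta$ during a single training process, as in LLZ. Bisection Attack works in this model.
2. *Restarts.* The attacker still chooses only $\delta$, but training is repeated from $\theta_0$. Shooting Attack works in this model.
3. *Checkpoints.* The attacker can also schedule the learner's steps and resume training from a convex combination of saved policies. Mountain-Pass Attack needs this access, which a defender auditing a training pipeline would also have.

**From Minimax to Mountain Pass** A path from $\{\delta=a\}$ to $\{\delta=b\}$ meets every value of $\delta$. The lowest value of $f$ on it is therefore at most $\inf\Phi$. Now push the path uphill in *both* variables. An interior lowest point can be raised unless it is stationary. At a lowest point on the boundary that cannot be raised by changing $\theta$, the function does not decrease into the interval, which is the attacker's first-order condition.

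So $f$ itself can serve as a potential, provided the attacker searches by ascent. The difficulty is that the pushed path may become exponentially long. Bisection lets us keep only two ascending trajectories that start close together and end on opposite sides.

## 5 Sampling Attacks by Bisection

**Shooting Attack** With exact gradients, the learner can run ordinary gradient ascent. The attacker keeps an unprojected state $s$ and bisects on its initial value.

> **Algorithm 1 (Shooting Attack).** Input: session length $K$. Put $r=\epsilon/\ell$ and $I=[a-Kr,\ b+Kr]$. Repeat the following *session*.
>
> 1. Let $s_0$ be the midpoint of $I$, and start from $\theta_0$.
> 2. For $k=0,\dots,K-1$, put $z_k=(\Pi_\Delta(s_k),\theta_k)$. Return $z_k$ if it satisfies (S). Otherwise set
> $$s_{k+1}=s_k+\ell^{-1}\Pi_{[-\epsilon,\epsilon]}\big(\partial_\delta f(z_k)\big),\qquad\theta_{k+1}=\theta_k+\ell^{-1}\nabla_\theta f(z_k).$$
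> 3. If $s_K<a$, replace $I$ by its right half. Otherwise replace it by its left half.

**Mountain-Pass Attack** Shooting may need exponentially accurate initial states, so its analysis does not tolerate noise. The next scheme bisects after every step and needs gradients only to accuracy $\epsilon/8$.

Put $\zeta=\epsilon/8$ and $r=\zeta/\ell$, and fix any *pivot* $c\in\Delta$. The *left strip* is $\{\delta<a+r\}$ and the *right strip* is $\{\delta>b-r\}$. A *run* is the list of points visited by applying the first applicable rule below until a stop occurs.

- **R1.** If the current point is in a strip, stop.
- **R2.** Obtain a gradient estimate $g=(g_\delta,g_\theta)$. If $\|g_\theta\|>7\zeta$, add $rg_\theta/\|g_\theta\|$ to $\theta$.
- **R3.** If $|g_\delta|>7\zeta$, add $r\,\mathrm{sign}(g_\delta)$ to $\delta$.
- **R4.** Stop. The run is then *at rest*.

A run is *left* if it ends in the left strip or comes to rest with $\delta\le c$. Otherwise it is *right*. Its first point is its *head*. Deleting the head of a run with at least two points leaves a run of the same side.

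> **Algorithm 2 (Mountain-Pass Attack).** Let $X$ and $Y$ be the one-point runs $(a,\theta_0)$ and $(b,\theta_0)$. While their heads are more than $r$ apart, make a run from the midpoint of the heads. It replaces $X$ if it is left and $Y$ if it is right. Then repeat the following *round*.
>
> 1. If $X$ or $Y$ is a single point at rest, return that point.
> 2. If $X$ or $Y$ is a single point $(\delta,\theta)$ in a strip, obtain an estimate $g$ there. If $\|g_\theta\|\le4\zeta$, return $(a,\theta)$ for the left strip or $(b,\theta)$ for the right strip.
> 3. Advance both runs. A run with at least two points loses its head. A single point in a strip is replaced by $(\delta,\ \theta+rg_\theta/\|g_\theta\|)$.
> 4. Make runs $W_1,W_2$ from the points one third and two thirds of the way from the head of $X$ to the head of $Y$. In the list $X,W_1,W_2,Y$, choose a left run immediately followed by a right run. These become $X$ and $Y$.

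**Bisection Attack** Under the PL condition no restart is needed. To *probe* $\delta$, the attacker holds it fixed while the learner takes $K$ stochastic gradient steps from its current policy. The attacker then estimates $\partial_\delta f$ at the resulting pair $(\delta,\theta)$, as in one outer iteration of Intermittent Attack. Call the estimate $g(\delta)$. The probe is *accepted* if $|g(\delta)|\le\epsilon/2$, or if $\delta=a$ and $g(a)>0$, or if $\delta=b$ and $g(b)<0$.

> **Algorithm 3 (Bisection Attack).** Input: $n$. Start with $I=\Delta$ and perform $2n$ rounds.
>
> 1. Probe the endpoints $u<w$ of $I$ and its midpoint $m$.
> 2. If some probe is accepted, record one accepted pair and leave $I$ unchanged.
> 3. Otherwise, if $g(u)<0<g(w)$, replace $I$ by $[u,m]$ when $g(m)>0$ and by $[m,w]$ when $g(m)<0$.
> 4. Otherwise, replace $I$ by its parent in the dyadic subdivision of $\Delta$.
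>
> Return a uniformly random record, or an arbitrary point if there is none.

Step 4 never occurs when $I=\Delta$, because rejection at both endpoints gives $g(a)<0<g(b)$.

**Nonasymptotic Analysis of Shooting Attack** A session that misses (S) must end with $s_K$ outside $\Delta$. But $s_K$ is a $2^K$-Lipschitz function of $s_0$, so bisection can avoid $\Delta$ for only $O(K)$ sessions.

**Theorem 1.** *Under Assumptions 1 and 2, with exact gradients and $K$ chosen as in Appendix A.2, Algorithm 1 returns an $\epsilon$-FOSP within $O(\epsilon^{-2})$ sessions of $O(\epsilon^{-2})$ steps each.*

**Nonasymptotic Analysis of Mountain-Pass Attack** Advancing the two heads gains more than interpolating between them can lose. The lower head therefore rises by $\Omega(\epsilon^2)$ in every round. The two runs also form a path that bounds $\Phi$ from below.

**Theorem 2.** *Let Assumptions 1–3 hold, let $p\in(0,1)$, and form gradient estimates as in Appendix A.3. With probability at least $1-p$, Algorithm 2 stops after $O(\epsilon^{-2})$ rounds, $O(\epsilon^{-4})$ estimates and $O(\epsilon^{-6}\log\frac1{p\epsilon})$ samples, and its output $\hat z$ is an $\epsilon$-FOSP with*
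$$f(\hat z)\le\inf_{\delta\in\Delta}\big\{\Phi(\delta)+\ell(\delta-c)^2\big\}+\epsilon^2/\ell.\tag{1}$$

**Corollary 1.** *Let $\tau>0$. Split $\Delta$ into $m=\lceil\frac D2\sqrt{\ell/\tau}\,\rceil$ equal intervals. Run Algorithm 2 with each midpoint as pivot and with failure probability $p/m$. With probability at least $1-p$, all outputs are $\epsilon$-FOSPs and the one of least value satisfies*
$$f(\hat z)\le\inf_{\delta\in\Delta}\sup_\theta f(\delta,\theta)+\tau+\epsilon^2/\ell.$$

Up to the tolerance, the training return at this point is no higher than a globally optimal attack could enforce against a globally optimal learner. The inner supremum is never computed. Selecting the output by return estimates of accuracy $\tau$ adds at most $2\tau$ to the bound.

**Nonasymptotic Analysis of Bisection Attack** Under Assumption 4, a probe estimates $\Phi'$. Backtracking repairs wrong signs, so each probe needs only constant confidence.

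**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, fix $p\in(0,1)$, and choose parameters as in Appendix A.4. Algorithm 3 returns an $\epsilon$-FOSP with probability at least $1-p$. It uses $O(\log\epsilon^{-1})$ attack updates, $O(\log^2\epsilon^{-1})$ learner steps and $O(\sigma^2\epsilon^{-2}\log\epsilon^{-1}+\log^2\epsilon^{-1})$ samples.*

**Theorem 4.** *On the class of functions satisfying Assumptions 1, 3 and 4, any algorithm that sees only stochastic gradients and returns an $\epsilon$-FOSP with probability at least $2/3$ needs $\Omega(\sigma^2\epsilon^{-2}\log\epsilon^{-1})$ samples. This holds even for $d=1$ and $\kappa=1$.*

## 6 Discussion

The scalar form of the attack can replace the PL condition altogether. Combined with that condition, it gives the optimal sample complexity in $\epsilon$.

Several questions remain. Without PL, we do not know whether our exponents are optimal. Objectives independent of $\delta$ give lower bounds of only $\Omega(\epsilon^{-2})$ exact gradients (Carmon et al., 2020) and $\Omega(\epsilon^{-4})$ samples (Arjevani et al., 2023). We also do not know whether restarts can be avoided without PL, or whether two attack parameters still admit a dimension-free polynomial bound. Theorem 4 concerns the function class in our assumptions, and its hard instances are not constructed from Markov decision processes.

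This paper is theoretical and reports no experiments. Its schemes could be misused against learning systems. They also let the owner of a system measure its exposure to reward scaling without assuming anything about the shape of the training objective.

## Appendix A: Proofs

We use two standard consequences of Assumption 1. For all points $z,w$ and all $t\in[0,1]$,
$$|f(w)-f(z)-\langle\nabla f(z),w-z\rangle|\le\tfrac\ell2\|w-z\|^2,\tag{A1}$$
$$f((1-t)z+tw)\ge\min\{f(z),f(w)\}-\tfrac\ell2t(1-t)\|w-z\|^2.\tag{A2}$$
The second holds because $f-\frac\ell2\|\cdot\|^2$ is concave. Put $T=1+\ell B/\epsilon^2$.

### A.1 Proofs in Section 4

*Proof of Proposition 1.* Assumption 4 gives $\Phi(\delta)\le f(\delta,\theta_0)+\|\nabla_\theta f(\delta,\theta_0)\|^2/(2\mu)$. The right side is continuous on the compact interval $\Delta$, so $B<\infty$.

Suppose $m=\inf_\theta f(\delta,\theta)$ is finite. Applying (A1) to the step $-\nabla_\theta f/\ell$ gives $\|\nabla_\theta f\|^2\le2\ell(f-m)$. Hence $\mu(\Phi(\delta)-f)\le\ell(f-m)$ for every $\theta$. Along a sequence on which $f\to m$, this yields $\Phi(\delta)\le m$. ∎

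### A.2 Proofs for Shooting Attack

Here $r=\epsilon/\ell$ and $K=\lceil24T\rceil$. Write $\delta_k=\Pi_\Delta(s_k)$ and $z_k=(\delta_k,\theta_k)$ for $0\le k\le K$.

**Lemma A1.** *If none of $z_0,\dots,z_{K-1}$ satisfies (S), then $s_K\notin\Delta$.*

*Proof.* Projection onto an interval is monotone and 1-Lipschitz. Hence $\delta_{k+1}-\delta_k$ lies between $0$ and $\partial_\delta f(z_k)/\ell$. It follows that $\langle\nabla f(z_k),z_{k+1}-z_k\rangle\ge\ell\|z_{k+1}-z_k\|^2$, and (A1) gives
$$f(z_{k+1})\ge f(z_k)+\tfrac\ell2\|z_{k+1}-z_k\|^2.$$
Call step $k$ *long* if $\|z_{k+1}-z_k\|\ge r/2$, and *short* otherwise. The number $N$ of long steps is at most $8\ell B/\epsilon^2<K/3$.

Let $d_k=\mathrm{dist}(s_k,\Delta)$. Any step decreases $d_k$ by at most $r$. At a short step we have $\|\nabla_\theta f(z_k)\|<\epsilon$, so it is the second condition in (S) that fails. Thus either $\partial_\delta f(z_k)>\epsilon$ and $\delta_k>a$, or $\partial_\delta f(z_k)<-\epsilon$ and $\delta_k<b$.

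In the first case $s_k>a$ and $s_{k+1}=s_k+r$. Then $d_j=s_j-\delta_j$ for $j=k,k+1$, so
$$d_{k+1}-d_k=r-(\delta_{k+1}-\delta_k)>r/2.$$
The second case is symmetric. Therefore $d_K\ge(K-N)r/2-Nr>0$. ∎

**Theorem A1 (Full version of Theorem 1).** *With $K=\lceil24T\rceil$, Algorithm 1 returns a point satisfying (S) within $2K$ sessions, hence within $2K^2$ gradient evaluations.*

*Proof.* Let $F(s_0)$ be the value of $s_K$ when the stopping test is ignored. The update of $(s,\theta)$ is the identity plus a 1-Lipschitz map, so $F$ is $2^K$-Lipschitz.

Each step moves $s$ by at most $r$. So the initial interval $I=[u,w]$ satisfies $F(u)\le a$ and $F(w)\ge b$. By Lemma A1, every unsuccessful session preserves these inequalities. After $j$ unsuccessful sessions,
$$D\le F(w)-F(u)\le2^{K-j}(D+2Kr)\le2^{K-j}(1+2K)D,$$
where we used $r\le D$. Since $1+2K<2^K$, this forces $j<2K$. ∎

### A.3 Proofs for Mountain-Pass Attack

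Here $\zeta=\epsilon/8$ and $r=\zeta/\ell$, so $D\ge8r$. Put
$$\gamma=\zeta r=\ell r^2=\frac{\epsilon^2}{64\ell},\qquad n_0=\lceil\log_2(D/r)\rceil,\qquad Q=\lceil13T(86T+n_0)\rceil.$$
In Lemmas A2–A4 we suppose that every estimate satisfies $\|g-\nabla f\|\le\zeta$. The errors may otherwise be adversarial.

Rule R3 is applied only outside the strips, so every point visited is feasible. Denote the heads of $X$ and $Y$ by $x=(\delta_x,\theta_x)$ and $y=(\delta_y,\theta_y)$, and let $v=\min\{f(x),f(y)\}$.

**Lemma A2 (Progress).** *At the start of each round, $X$ is left, $Y$ is right, and $\|x-y\|\le r$. Algorithm 2 stops within $43T$ rounds and uses at most $Q$ estimates.*

*Proof.* Suppose $e$ is a unit vector with $\langle g,e\rangle>j\zeta$. By (A1), the step $re$ raises $f$ by at least $(j-\frac32)\gamma$. Thus each step of a run gains at least $\frac{11}2\gamma$, and in particular every run is finite. In step 3 of a round, each head moves by $r$ and gains at least $\frac52\gamma$.

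Initialization makes $n_0$ runs and establishes the stated invariant. Its heads lie in $\Delta\times\{\theta_0\}$, so $v\ge\min_\delta f(\delta,\theta_0)$.

Step 3 preserves the sides of $X$ and $Y$ and leaves their heads at most $3r$ apart. The list in step 4 starts with a left run and ends with a right run, so the required pair exists. Its heads are at most $r$ apart, which restores the invariant.

By (A2), the value at either trisection point is at least the smaller advanced head value minus $\frac\ell2\cdot\frac29\cdot9r^2=\gamma$. So each completed round raises $v$ by at least $\frac32\gamma$. There are therefore at most $1+2B/(3\gamma)\le43T$ rounds.

Every run starts at a value of at least $\min_\delta f(\delta,\theta_0)$, so it uses at most $1+2B/(11\gamma)\le12T$ estimates. At most $86T+n_0$ runs are made. Step 2 uses at most one further estimate per round, since $x$ and $y$ cannot lie in opposite strips. The total is at most $Q$. ∎

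**Lemma A3 (Stationarity).** *The output $\hat z$ satisfies (S) and is within distance $2r$ of both final heads.*

*Proof.* A point at rest has $\|\nabla_\theta f\|\le8\zeta=\epsilon$ and $|\partial_\delta f|\le\epsilon$. This settles a return in step 1.

For a return in step 2, assume by symmetry that $X=\{x\}$ lies in the left strip and $\hat z=(a,\theta_x)$. Then $\|\hat z-x\|<r$ and $\|\hat z-y\|<2r$. Since $\|\nabla_\theta f(x)\|\le5\zeta$, smoothness gives
$$\|\nabla_\theta f(\hat z)\|\le6\zeta,\qquad\|\nabla_\theta f(y)\|\le6\zeta.$$

The head $y$ is not in the left strip, because $Y$ is right. It is not in the right strip, because $D\ge8r$. It is not at rest, because step 1 did not return. So $Y$ takes a step from $y$. The estimate used there has $\|g_\theta\|\le7\zeta$, so this step follows R3.

If the step decreased $\delta$, it would reach $\delta_y-r\le\delta_x<a+r$, and $Y$ would be left. Hence $g_\delta>7\zeta$ at $y$. This gives $\partial_\delta f(y)>6\zeta$ and then $\partial_\delta f(\hat z)>4\zeta>0$. As $\hat\delta=a$, property (S) follows. ∎

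**Lemma A4 (Value).** *The output satisfies (1).*

*Proof.* By (S) and (A1), every feasible $w$ with $\|w-\hat z\|\le2r$ satisfies
$$f(w)\ge f(\hat z)-2\sqrt2\,\epsilon r-2\ell r^2\ge f(\hat z)-25\gamma.\tag{A3}$$
In particular $v\ge f(\hat z)-25\gamma$ at termination. Fix $\delta\in\Delta$. Since $57\gamma\le\epsilon^2/\ell$, it suffices to prove
$$\Phi(\delta)\ge f(\hat z)-57\gamma-\ell(\delta-c)^2.\tag{A4}$$

Let $(\delta_L,\theta_L)$ and $(\delta_R,\theta_R)$ be the last points of $X$ and $Y$. Join them by traversing $X$ backwards, then the segment $[x,y]$, then $Y$. All vertices of this path have value at least $v$, and all edges have length at most $r$. By (A2), $f\ge v-\gamma/8$ along the path. This proves (A4) when $\delta_L\le\delta\le\delta_R$.

Now let $\delta<\delta_L$. There are three cases.

1. *$X$ ends at rest.* Then $\delta<\delta_L\le c$ and $|\partial_\delta f(\delta_L,\theta_L)|\le\epsilon$. By (A1) and the inequality $\epsilon t\le\frac{\epsilon^2}{2\ell}+\frac\ell2t^2$,
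$$f(\delta,\theta_L)\ge v-\epsilon|\delta-c|-\tfrac\ell2(\delta-c)^2\ge v-32\gamma-\ell(\delta-c)^2.$$
2. *$X$ ends in the left strip and has at least two points.* Its last step entered the strip, so it followed R3 with $g_\delta<-7\zeta$. Hence $\partial_\delta f(\delta_L,\theta_L)<-5\zeta<0$. Since $0<\delta_L-\delta<r$, (A1) gives $f(\delta,\theta_L)\ge v-\gamma/2$.
3. *$X$ is a single point in the left strip.* Then $\hat z$ is $y$ or $(a,\theta_x)$. So $\delta$ and $\hat\delta$ both lie in $[a,a+2r]$, and (A3) applies to $w=(\delta,\hat\theta)$.

Each case gives (A4). The argument for $\delta>\delta_R$ is symmetric. ∎

It remains to construct the estimates. We use the median device of Nemirovski and Yudin (1983). Draw $k=\lceil8\ln(Q/p)\rceil$ independent batch estimates, each of size $M=\lceil1+36\sigma^2/\zeta^2\rceil$. Return one that is within $2\zeta/3$ of more than half of them, or any one if none qualifies.

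**Theorem A2 (Full version of Theorem 2).** *With probability at least $1-p$, Algorithm 2 returns a point satisfying (S) and (1) within $43T$ rounds, $Q$ estimates and $QkM$ samples. With exact gradients it does so deterministically within $Q$ evaluations.*

*Proof.* By Markov's inequality, each batch estimate is within $\zeta/3$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close with probability at least $1-e^{-k/8}\ge1-p/Q$.

On that event, each of these good estimates qualifies. Any qualifying estimate is within $2\zeta/3$ of a good one, because two majorities intersect. So the returned estimate has error at most $\zeta$.

These bounds hold conditionally on the past. Hence the first $Q$ estimates requested are all accurate with probability at least $1-p$. On this event Lemma A2 shows that no further estimate is requested, and Lemmas A3 and A4 apply. ∎

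*Proof of Corollary 1.* All $m$ executions succeed with probability at least $1-p$. Every $\delta\in\Delta$ is within $D/(2m)\le\sqrt{\tau/\ell}$ of some pivot. By (1), the least output value is at most $\Phi(\delta)+\tau+\epsilon^2/\ell$. Take the infimum over $\delta$. ∎

### A.4 Proofs for Bisection Attack

Write $h(\delta,\theta)=\Phi(\delta)-f(\delta,\theta)$. For smooth functions, PL implies quadratic growth (Karimi et al., 2016, Theorem 2). That is, if $\theta^*$ is a maximizer of $f(\delta,\cdot)$ nearest to $\theta$, then
$$h(\delta,\theta)\ge\tfrac\mu2\|\theta-\theta^*\|^2.\tag{A5}$$
The next lemma is essentially Lemma A.5 of Nouiehed et al. (2019). We include a proof that also covers the endpoints of $\Delta$.

**Lemma A5.** *For every maximizer $\theta^*$ of $f(\delta,\cdot)$, we have $\Phi'(\delta)=\partial_\delta f(\delta,\theta^*)$. Moreover, $\Phi'$ is $2\kappa\ell$-Lipschitz.*

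*Proof.* Since $\nabla_\theta f(\delta,\theta^*)=0$, Assumptions 1 and 4 give $0\le h(\delta',\theta^*)\le\frac{\kappa\ell}2(\delta'-\delta)^2$. Together with (A1), this yields
$$|\Phi(\delta')-\Phi(\delta)-\partial_\delta f(\delta,\theta^*)(\delta'-\delta)|\le\kappa\ell(\delta'-\delta)^2.$$
This identifies the derivative. Adding the same estimate with $\delta$ and $\delta'$ exchanged gives the Lipschitz bound. ∎

Set
$$n=\Big\lceil\log_2\frac{4\kappa\ell D}\epsilon\Big\rceil,\qquad q=\frac p{24},\qquad\bar h=\frac{\epsilon^2}{128\kappa\ell},\qquad H=B+2\kappa\ell D^2,$$
$$K=\Big\lceil\kappa\ln\frac{2H}{q\bar h}\Big\rceil,\qquad M=\Big\lceil1+\frac{256\kappa^2\sigma^2}{q\epsilon^2}\Big\rceil,\qquad\rho=1-\frac1{2\kappa}.$$
In step $k=0,\dots,K-1$ of a probe, the learner uses step size $1/\ell$ and batch size $M_k=\lceil M\rho^{K-1-k}\rceil$. The attacker's estimate uses a batch of size $M$. Call a probe *accurate* if, at its final pair, $h\le\bar h$ and $|g(\delta)-\partial_\delta f|\le\epsilon/8$.

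**Lemma A6.** *Each of the $6n$ probes is accurate with probability at least $1-2q$. An accurate probe has $|g(\delta)-\Phi'(\delta)|\le\epsilon/4$. If it is also accepted, its final pair satisfies (S).*

*Proof.* Let $h_k$ be the gap after $k$ steps of a probe, and let $e_k$ be the learner's gradient error in step $k$. By (A1), that step changes $f$ by at least $(\|\nabla_\theta f\|^2-\|e_k\|^2)/(2\ell)$. Therefore
$$\mathbb Eh_{k+1}\le(1-1/\kappa)\,\mathbb Eh_k+\frac{\sigma^2}{2\ell M_k}.$$
Since $1-1/\kappa\le\rho^2$ and $\sum_{j\ge0}\rho^j=2\kappa$, iterating gives
$$\mathbb Eh_K\le e^{-K/\kappa}\,\mathbb Eh_0+\frac{\sigma^2}{\mu M}.$$
The right side is at most $q\bar h$ whenever $\mathbb Eh_0\le H$.

We check this last condition by induction over the probes. The first probe has $h_0\le B$. Applying (A1) to the step $\nabla_\theta f/\ell$ gives $\|\nabla_\theta f\|^2\le2\ell h$. So for any change of attack from $\delta$ to $\delta'$,
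$$h(\delta',\theta)\le\frac{(\|\nabla_\theta f(\delta,\theta)\|+\ell D)^2}{2\mu}\le2\kappa h(\delta,\theta)+\kappa\ell D^2.$$
Hence the next probe has $\mathbb Eh_0\le2\kappa q\bar h+\kappa\ell D^2\le H$, using $\epsilon\le\ell D$.

By Markov's inequality, a probe is inaccurate with probability at most $q+64\sigma^2/(M\epsilon^2)\le2q$.

For an accurate probe, (A5) gives $\|\theta-\theta^*\|\le\epsilon/(8\ell)$. By smoothness and Lemma A5, $\|\nabla_\theta f\|\le\epsilon/8$ and $|\partial_\delta f-\Phi'|\le\epsilon/8$. Thus $|g-\Phi'|\le\epsilon/4$. If the probe is accepted, then either $|\partial_\delta f|\le5\epsilon/8$, or $\delta=a$ and $\partial_\delta f>-\epsilon/8$, or $\delta=b$ and $\partial_\delta f<\epsilon/8$. Each alternative gives (S). ∎

**Theorem A3 (Full version of Theorem 3).** *Algorithm 3 returns a point satisfying (S) with probability at least $1-p$. It uses $6n$ attack updates, $6nK$ learner steps and at most $6n((2\kappa+1)M+K)$ samples.*

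*Proof.* The counts follow from $\sum_kM_k\le2\kappa M+K$.

Call $[u,w]$ a *bracket* if $\Phi'(u)<-\epsilon/4$ and $\Phi'(w)>\epsilon/4$. By Lemma A5, a bracket has length greater than $\epsilon/(4\kappa\ell)$. A dyadic bracket therefore has depth less than $n$.

Consider the current interval and its ancestors, excluding $\Delta$. Let $\Psi$ be the number of brackets among them minus the number of non-brackets. Initially $\Psi=0$. At all times $\Psi\le n$, and each round changes $\Psi$ by at most one.

Call a round *clean* if its three probes are accurate. In a clean round with no record, all three estimates exceed $\epsilon/2$ in absolute value. The corresponding values of $\Phi'$ then have the same signs and exceed $\epsilon/4$ in absolute value. If $I$ is a bracket, the algorithm moves to a child that is a bracket. If it is not, the algorithm moves to its parent. In both cases $\Psi$ increases by one.

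Let $E$ be the number of rounds that are not clean. Since $\Psi\le n$, at most $n+E$ clean rounds make no record. So at least $n-2E$ clean rounds make a record, and these records satisfy (S) by Lemma A6. At most $E$ records violate (S).

If $E<n/2$, the random output fails with conditional probability at most $E/(n-E)\le2E/n$. The bound $2E/n$ is trivial otherwise. Lemma A6 gives $\mathbb E[E]\le12nq$, so the failure probability is at most $24q=p$. ∎

**Theorem A4 (Full version of Theorem 4).** *Let $\Delta=[0,1]$, $d=1$, $\mu=\ell$, $\sigma>0$ and $\epsilon\le\ell/18$. Suppose an algorithm sees only stochastic gradients, uses at most $N$ samples, and returns an $\epsilon$-FOSP with probability at least $2/3$ on every instance. Then*
$$N\ge\frac{\sigma^2}{32\epsilon^2}\Big(\frac23\ln\frac\ell{18\epsilon}-\ln2\Big).$$

*Proof.* We use the standard reduction to hypothesis testing. Let $m=\lfloor\ell/(18\epsilon)\rfloor+1$, and put $c_j=\frac14+9j\epsilon/\ell\in[\frac14,\frac34]$ for $0\le j<m$. Define
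$$f_j(\delta,\theta)=\phi_j(\delta)-\tfrac\ell2\theta^2,\qquad\phi_j'(\delta)=\Pi_{[-8\epsilon,8\epsilon]}\big(\ell(\delta-c_j)\big).$$
A sample is $\nabla f_j$ with independent $\mathcal N(0,\sigma^2)$ noise added to its first coordinate. Assumptions 1–4 hold.

If $\hat\delta>c_j+4\epsilon/\ell$, then $\phi_j'(\hat\delta)>4\epsilon$ and $\hat\delta>1/4$. So Definition 1 fails at $\delta=0$. Symmetrically, it fails at $\delta=1$ if $\hat\delta<c_j-4\epsilon/\ell$. Hence an $\epsilon$-FOSP has $|\hat\delta-c_j|\le4\epsilon/\ell$, which identifies $j$.

Let $P_j$ be the law of the algorithm's transcript under $f_j$, and let $P$ be its law when $\phi_j$ is replaced by zero. Each sample contributes at most $(8\epsilon)^2/(2\sigma^2)$ to the relative entropy. By the chain rule, $\mathrm{KL}(P_j\|P)\le32N\epsilon^2/\sigma^2$.

For uniformly random $j$, the mutual information between $j$ and the transcript obeys the same bound. Fano's inequality then gives
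$$\tfrac23\ln m\le32N\epsilon^2/\sigma^2+\ln2.$$
Since $m\ge\ell/(18\epsilon)$, the claim follows. ∎
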